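\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[noadjust]{cite}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\LLi}{L_{\rm Li}}
\DeclareMathOperator{\ac}{ac}

\begin{document}
\title{Asymptotically Optimal Cascaded CDC Schemes of Linear Size: Constructions and Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC), $K$ nodes evaluate $Q$ functions of $N$ files, with every file stored $r$ times and every function computed $s$ times. We ask when the communication load of Li {\it et al.} can be reached asymptotically with $N=Q=K$. We consider balanced schemes, in which the nodes receive equal shares of the work, and we allow intermediate values to be split into packets. For $r=s$, the known constructions from combinatorial designs need $r=\Omega(\sqrt K)$. We construct such schemes for every $r=s$ above $\exp(O(\sqrt{\ln K}\ln\ln K))=K^{o(1)}$. We then show that the answer for $r\ne s$ depends on the arithmetic of $r/s$. Let $K^{\eta}\le r\le K^{1-\eta}$ for a fixed $\eta>0$. If $r/s$ tends to a positive reduced fraction $a/b\neq1$, then the threshold for linear size is $r=K^{1-1/\max\{a,b\}}$. If $r/s$ tends to an irrational number or to infinity, then no polynomial number of files suffices. The constructions are linear and rest on transposing the matrix of intermediate values at vanishing cost. The lower bounds hold for arbitrary, possibly nonlinear, shuffling.
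\end{abstract}

\section{Introduction}
The running time of a {\tt MapReduce} job \cite{dean} is often dominated by the traffic between its nodes. Li, Maddah-Ali, Yu, and Avestimehr showed in \cite{li} that redundant computation can be traded for a smaller amount of coded traffic. Their method, \emph{coded distributed computing} (CDC), cuts the job into a very large number of pieces. This paper studies how many pieces are really needed.

\subsection{Coded Distributed Computing Scheme}
A $(K,N,Q,r,s)$ CDC scheme uses $K$ nodes to evaluate $Q$ functions of $N$ files. Every file is stored at $r$ nodes, which extract from it one intermediate value (IV) for each function. Every function is assigned to $s$ nodes, each of which must collect the $N$ IVs of that function. The nodes obtain what they lack by broadcasting coded messages, whose normalized total length is the \emph{communication load} $L$. The scheme is \emph{cascaded} if $s>1$. The case $r=s$ is of particular interest, since the outputs of one job are then replicated enough to be the inputs of the next.

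\subsection{Known Results on Cascaded Coded Distributed Computing Schemes}
The Li-CDC scheme in \cite{li} takes $N=\binom Kr$ and $Q=\binom Ks$. Its load $\LLi$ is the standard benchmark. Later works call a scheme \emph{asymptotically optimal} if it meets this benchmark up to a factor $1+o(1)$, and they try to do so with small $N$ and $Q$, ideally with $N=Q=K$.

For $r=s$, Woolsey, Chen, and Ji obtained $N=Q=(K/r)^r$ in \cite{woolsey}. Jiang, Wang, and Zhou reached $N=Q=K$ for the parameters of certain symmetric designs in \cite{jiang}. Cheng, Wu, Li, and Wu used $t$-designs and group divisible designs in \cite{cwlw}. Cheng, Luo, Cao, Ezerman, and Ling used almost difference sets in \cite{sharper}. In \cite{source}, which is our starting point, the same authors showed that a cyclic $1$-design gives $N=Q=K$ and $L=1-r/K$ whenever $3r\ge2K$. That load is asymptotically optimal when $r/K\to1$.

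For $r\ne s$, there are schemes of linear size with $r+s=K$ in \cite{jiang,sharper}. Zhang, Wu, Cheng, and Wu treated the case $s\mid K$ and $s\mid(r-1)$ in \cite{zhang}. To our knowledge, no asymptotically optimal scheme of linear size with $r=s=o(\sqrt K)$ has appeared, and none of these works identifies parameters for which linear size is impossible. Table \ref{table1} collects the results closest to ours.

\begin{table}[ht]
\caption{Sizes of Cascaded CDC Schemes. The function $\Phi(K)=K^{o(1)}$ is defined in \eqref{eq:Phi}.}
\label{table1}
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{c|l|c|c}
\toprule
Ref. & Parameters & Files $N$ & Functions $Q$\\
\midrule
\cite{li} & any $r,s$ & $\binom Kr$ & $\binom Ks$\\
\cite{woolsey} & $r=s$, $r\mid K$ & $(K/r)^r$ & $(K/r)^r$\\
\cite{jiang} & $r=s=b^2$, $K=b^2+b+1$, $b$ a prime power & $K$ & $K$\\
\cite{cwlw} & $r=s=\Omega(\sqrt K)$, from a $t$-design & $\le K$ & $N$\\
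\cite{source} & $r=s\ge 2K/3$ & $K$ & $K$\\
\cite{zhang} & $s\mid K$, $r=as+1$ & $\binom{K/s}{a+1}(r+s-1)$ & $K/s$\\
\midrule
New & any $r=s$ with $6\Phi(K)\le r<K$ & $K$ & $K$\\
New & $r/s\to a/b\ne1$, $r=o(K)$, $r/K^{1-1/\max\{a,b\}}\to\infty$ & $K$ & $K$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contributions}
We study balanced schemes, that is, those whose file placement and function assignment are both $1$-designs. The length of the IVs may be chosen to suit the scheme, as in \cite{li}.
\begin{itemize}
\item For \emph{every} $r=s$ from $\exp(O(\sqrt{\ln K}\ln\ln K))$ up to $K-1$, we construct an asymptotically optimal scheme with $N=Q=K$. There is no divisibility condition. A single $1$-design places the files and assigns the functions.
\item Suppose that $r\to\infty$, $r=o(K)$, and $r/s\to a/b>0$ in lowest terms. We prove that every asymptotically optimal scheme has $N=\Omega((K/r)^a)$ and $Q=\Omega((K/r)^b)$. If the limit of $r/s$ is irrational or infinite, then $N$ exceeds every power of $K/r$.
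\item We give a matching construction for rational limits, provided that $r$ and $rN/K$ exceed a subpolynomial function of $N$. For $K^\eta\le r\le K^{1-\eta}$, the two sides together locate the threshold for linear size at every limiting ratio.
\end{itemize}

Several ideas come from earlier work. Broadcasting the sum of two mirrored IVs appears in \cite{woolsey,cwlw}, and groups of nodes with common functions appear in \cite{zhang}. Our transposition lemma adapts the proofs by Alman \cite{alman} and Kivva \cite{kivva} that Kronecker products are not rigid, in which one passes to triangular factors and discards the indices of atypical weight; see also \cite[Appendix A]{hamming}. We need a block form of this argument in which the low-rank part can also be computed locally. The block rigidity of transposition was raised as a problem by Mittal and Raz \cite{mittal}. Our converse refines the node-by-node entropy argument in \cite{li}. Its last step is modeled on the characterization of distributions by linear regression \cite{klr}.

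Section \ref{sec:prelims} sets up the model. Section \ref{sec:main} states the results, Section \ref{sec:perform} compares them with earlier schemes, and Section \ref{sec:conclude} lists what remains open. The three theorems are proved in Appendices A, B, and C.

\section{Preliminaries}\label{sec:prelims}
We write $[n]=\{1,\ldots,n\}$ and use $\|\cdot\|$ for the $\ell_1$ norm. Limits refer to sequences of parameters with $K\to\infty$.

\subsection{Cascaded Coded Distributed Computing System}
File $n\in[N]$ is stored by an $r$-set $\cD_n\subseteq[K]$, and function $q\in[Q]$ is assigned to an $s$-set $\cA_q\subseteq[K]$.
\begin{itemize}
\item {\tt Map} {\bf Phase}. Each node in $\cD_n$ obtains the IVs $v_{q,n}\in\F_2^T$ for all $q\in[Q]$.
\item {\tt Shuffle} {\bf Phase}. Node $k$ broadcasts a message $X_k$ of $\ell_k$ bits, computed from its own IVs.
\item {\tt Reduce} {\bf Phase}. From the messages and its own IVs, each node in $\cA_q$ recovers $v_{q,n}$ for all $n\in[N]$.
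\end{itemize}
Recovery must succeed for all values of the IVs. The communication load is $L=\sum_k\ell_k/(QNT)$.

\begin{lem}\label{lem:li}\cite{li}
Let $\cD_n$ run once through the $r$-subsets of $[K]$ and $\cA_q$ once through the $s$-subsets. For a suitable $T$, there is an $\F_2$-linear scheme with load
\[
\LLi=\LLi(K,r,s)=\sum_{j=1}^{s}\frac{\binom{K-r}{j}\binom{r}{s-j}}{\binom Ks}\,\frac{j}{r+j-1}.
\]
\end{lem}

\begin{defn}
A sequence of schemes is asymptotically optimal if $\limsup L/\LLi\le1$.
\end{defn}

Let $r\ge2$. Then $\LLi=\E[J/(r+J-1)]$, where $J\le\min\{s,K-r\}$ is hypergeometric with mean $s(1-r/K)$ and variance at most $s$. Hence,
\begin{equation}\label{eq:libounds}
\frac{s(1-r/K)}{\min\{r+s,K\}-1}\le\LLi\le\frac{s}{r+s-1}.
\end{equation}
From \eqref{eq:libounds} and from Chebyshev's inequality, respectively,
\begin{align}
\LLi&\sim\frac{s}{r+s}&&\mbox{if } r\to\infty \mbox{ and } r/K\to0,\label{eq:lisparse}\\
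\LLi&\to\frac{1-\mu}{2-\mu}&&\mbox{if } r=s \mbox{ and } r/K\to\mu\in(0,1).\label{eq:lidense}
\end{align}

Two conventions simplify the constructions. First, \emph{$g$ parities} of $h$ symbols means their product with a $g\times h$ Vandermonde matrix with distinct evaluation points in an extension of $\F_2$. A node that lacks at most $g$ of the symbols recovers them from the parities. Second, in an $\F_2$-linear scheme, we may let a node use messages that it has already heard. Its own message is then the sum of a linear function of its IVs and a linear function of earlier messages. It suffices to send the first summand, since, by induction, every node can supply the second. The resulting scheme fits the model above and has the same load.

\subsection{Structures from Combinatorial Designs}
\begin{defn}
A scheme is balanced if each node stores exactly $M=rN/K$ files and is assigned exactly $sQ/K$ functions. It is aligned if, in addition, $N=Q$ and $\cA_n=\cD_n$ for all $n$.
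\end{defn}
The file sets of a balanced scheme are the blocks of a $1$-$(N,M,r)$ design. An aligned scheme has $r=s$ and leaves its outputs in the same layout as its inputs. The next lemma allows us to specify only part of a design.

\begin{lem}\label{lem:complete}
Let $0<\delta<1$, let $r\le\delta(K-r)$, and let $M=rN/K$ be an integer. Consider a placement in which each file is at no more than $r$ nodes and each node has no more than $(1-\delta)M$ files. It can be extended so that each file is at exactly $r$ nodes and each node has exactly $M$ files.
\end{lem}
\begin{proof}
Among the extensions that respect the limits $r$ and $M$, take one with the most node--file pairs. Suppose that it has fewer than $KM=rN$ pairs. Then some node $k$ and some file $n$ are below their limits. By maximality, every node that does not store $n$ is full, and so has at least $\delta M$ added pairs. These nodes have more than $\delta(K-r)M\ge rM$ added pairs in total. The files stored by $k$ occur in fewer than $rM$ pairs. Hence, there is an added pair $(k',n')$ such that $k'$ does not store $n$ and $k$ does not store $n'$. Replacing it by $(k',n)$ and $(k,n')$ contradicts maximality.
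\end{proof}
The lemma applies equally to function assignments, with $(Q,s)$ in place of $(N,r)$.

\section{Main Results}\label{sec:main}
Let $c$ be the absolute constant fixed in Appendix A, and put
\begin{equation}\label{eq:Phi}
\Phi(N)=\exp\big(c\sqrt{\ln N}\,\ln\ln N\big)=N^{o(1)}.
\end{equation}
We begin with $r=s$.

\begin{thm}\label{thm:equal}
The following schemes exist.
\begin{enumerate}[(i)]
\item Let $N$ be sufficiently large, let $r\le K/3$, and let $M=rN/K$ be an integer with $\min\{r,M\}\ge6\Phi(N)$. There is an aligned scheme that uses only XORs, has $T=N^{o(1)}$, and has load
\[
L\le\frac12+O\left(\frac{\ln\ln N}{\ln N}\right).
\]
\item Let $\varepsilon>0$ and let $K$ be sufficiently large in terms of $\varepsilon$. For every $r$ with $6\Phi(K)\le r<K$, there is an aligned linear scheme with $N=Q=K$ and $L\le(1+\varepsilon)\LLi(K,r,r)$.
\end{enumerate}
\end{thm}

The next two theorems treat other ratios.

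\begin{thm}\label{thm:ratio}
Let $a$ and $b$ be fixed coprime positive integers. Suppose that $r/K\to0$ and $r/s\to a/b$. Let $N$ and $Q$ be such that $M=rN/K$ and $sQ/K$ are integers and
\[
\frac{N}{(K/r)^a}\to\infty,\qquad\frac{Q}{(K/r)^b}\to\infty,\qquad\frac{\min\{r,M\}}{\Phi(N)}\to\infty.
\]
Then there are asymptotically optimal balanced linear schemes with these parameters.
\end{thm}

\begin{thm}\label{thm:converse}
Suppose that $r\to\infty$, $r/K\to0$, and $r/s\to t\in(0,\infty]$. Every asymptotically optimal sequence of balanced schemes, linear or not and with any $T$, has the following properties.
\begin{enumerate}[(i)]
\item If $t=a/b$ in lowest terms, then $N=\Omega((K/r)^a)$ and $Q=\Omega((K/r)^b)$.
\item If $t$ is irrational or $t=\infty$, then $N=\Omega((K/r)^j)$ for every fixed $j$. For irrational $t$, the same holds for $Q$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:threshold}
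Fix $\eta>0$. Suppose that $K^\eta\le r\le K^{1-\eta}$ and $r/s\to t\in[0,\infty]$. Asymptotically optimal balanced schemes behave as follows.
\begin{enumerate}[(i)]
\item If $t\in\{0,1\}$, then they exist with $N=Q=K$.
\item Let $t=a/b\notin\{0,1\}$ be in lowest terms and put $r^*=K^{1-1/\max\{a,b\}}$. They exist with $N=Q=K$ if $r/r^*\to\infty$. They do not exist with $N,Q=O(K)$ if $r/r^*\to0$.
\item If $t$ is irrational or $t=\infty$, then they do not exist with $N\le K^{O(1)}$.
\end{enumerate}
\end{cor}
\begin{proof}
If $t=0$, then $\LLi\to1$ by \eqref{eq:lisparse}, so cyclic designs with uncoded messages suffice. For $N=Q=K$, we have $M=r$ and $r/\Phi(K)\to\infty$. Moreover, $K/(K/r)^j=(r/K^{1-1/j})^j$ and $K/r\ge K^\eta$. The remaining claims now follow from Theorems \ref{thm:ratio} and \ref{thm:converse}.
\end{proof}

\begin{example}
Let $r\sim K^{0.7}$. The positive limits of $r/s$ that permit asymptotically optimal balanced schemes of linear size are exactly
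\[
\tfrac13,\quad\tfrac12,\quad\tfrac23,\quad1,\quad\tfrac32,\quad2,\quad3.
\]
For $r\sim K^{0.6}$, they are $\frac12$, $1$, and $2$. For $r\sim K^{0.4}$, only $1$ remains, and it still remains for $r\sim K^{0.001}$.
\end{example}

We outline the idea behind the constructions. The IVs form a matrix in which nodes know columns and want rows. Two registers can be exchanged by three additions,
\[
(y,z)\longmapsto(y+z,z)\longmapsto(y+z,y)\longmapsto(z,y),
\]
and each addition moves information in only one direction. We write row and column indices with $d$ digits, and we transpose by $d$ commuting exchanges, one per digit. Each packet carries a $d$-bit label, and each move changes the weight of its label by one. After reordering, the additions form three passes, in each of which the weight is monotone. Almost all labels have weight within $\sqrt{d\ln d}$ of $d/2$, so we can afford to broadcast whatever leaves this range. What stays inside moves only $O(\sqrt{d\ln d})$ times, and a node that stores the nearby columns can compute it.

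\section{Comparative Performance}\label{sec:perform}
The scheme in \cite{source} has $L=1-r/K$. If $r/K\to\mu\in(0,1)$, then this is $(2-\mu+o(1))\LLi$ by \eqref{eq:lidense}. Theorem \ref{thm:equal} removes the factor $2-\mu$ while keeping $N=Q=K$ and an aligned $1$-design. It also extends the range of $r$ from $r\ge2K/3$ down to $K^{o(1)}$.

The design-based schemes with load near $1/2$ in \cite{cwlw,sharper} send $v_{q,n}+v_{n,q}$ from a node that stores both files $q$ and $n$. To cover a constant fraction of the pairs, they need $KM^2=\Omega(N^2)$, that is, $r=\Omega(\sqrt K)$. Our scheme delivers all of these sums even when almost no pair of files shares a node. For $r=s=K^{1/4}$ and $N=K$, the fraction of pairs that do is at most $K^{-1/2}$.

For $s=K^{1/4}$ and $r=s+1$, the scheme in \cite{zhang} uses $\Theta(K^{7/4})$ files, whereas Corollary \ref{cor:threshold} uses $K$. More generally, for $r=as+1$, that scheme uses $\Theta(K(K/r)^a)$ files. Under the side conditions of Theorem \ref{thm:ratio}, the factor $K$ can be replaced by any factor that tends to infinity, and Theorem \ref{thm:converse} shows that the exponent $a$ cannot be lowered.

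\begin{remark}
The value $\LLi$ is optimal for the function assignment in Lemma \ref{lem:li}, but other assignments can beat it \cite{woolsey,zhang}. Every balanced scheme, however, has $L\ge\frac{s}{r+s}(1-\frac rK)$; see \eqref{eq:gamma}. Hence, when $r\to\infty$ and $r=o(K)$, our loads are within a factor $1+o(1)$ of the minimum over all balanced schemes of all sizes. When $r=\Theta(K)$, Theorem \ref{thm:equal} claims only to meet the benchmark.
\end{remark}

\begin{remark}
Our improvements are asymptotic. The constants in the transposition lemma are large, and we claim no advantage over the earlier schemes at practical values of $K$.
\end{remark}

\section{Concluding Remarks}\label{sec:conclude}
Aligned schemes with $N=Q=K$ are asymptotically optimal for all $r$ above a subpolynomial bound. The choice $r\sim s$ is also forced in a precise sense. For $K^\eta\le r=o(\sqrt K)$, it is the only ratio at which a balanced scheme of linear size can be asymptotically optimal, apart from $r/s\to0$, where coding gains nothing.

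We do not know whether $\Phi(K)$ in Theorem \ref{thm:equal} can be replaced by a power of $\ln K$, or by any function that tends to infinity. Corollary \ref{cor:threshold} does not cover the critical order $r=\Theta(r^*)$. For $r=K^{1-o(1)}$, our converse does not exclude linear size at irrational or infinite ratios.

\section*{Appendix A}
\centerline{Proof of Theorem \ref{thm:equal}}

\subsection*{The transposition lemma}
For large $N$, put
\[
\beta=\lceil\log_2N\rceil,\qquad d=\lceil\beta/\log_2\beta\rceil,\qquad\kappa=\lceil\sqrt{d\ln d}\,\rceil.
\]
Identify $[N]$ with a subset of $\Omega=\{0,1\}^\beta$, so that $|\Omega|<2N$. Divide the $\beta$ bits into $d$ nearly equal blocks, called \emph{digits}. Thus, $\Omega=\Omega_1\times\cdots\times\Omega_d$ with $|\Omega_i|\le2\beta$. For $x\in\Omega$, let $\cS_x$ be the set of files that differ from $x$ in at most $6\kappa$ digits. Since $\kappa=O(\sqrt\beta)$, we can fix $c$ in \eqref{eq:Phi} so that
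\[
(1+2\beta d)^{6\kappa}\le\Phi(N)
\]
for all large $N$. Each $\cS_x$ then has at most $\Phi(N)$ files, and each file lies in at most $\Phi(N)$ of these sets.

Distribute the elements of $\Omega$ as evenly as possible among the nodes, and let the node $k(x)$ that receives $x$ store $\cS_x$. We call this the \emph{relay placement}. Since $|\Omega|/K<2M/r$, it uses at most
\begin{equation}\label{eq:relay}
\Phi(N)\mbox{ nodes per file}\quad\mbox{and}\quad(2M/r+1)\,\Phi(N)\mbox{ files per node.}
\end{equation}

\begin{lem}\label{lem:transpose}
Let $(u_{y,x})_{y,x\in[N]}$ be an array of $B$-bit strings, where $2^d\mid B$. Suppose that column $x$ is known to every node that stores file $x$, and that the placement contains the relay placement. The nodes can broadcast at most $32N^2B/d$ bits in total, after which node $k(x)$ knows row $x$ for every $x\in[N]$. Encoding and decoding use only XORs.
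\end{lem}
\begin{proof}
Extend the array by zeros to $\Omega\times\Omega$. Cut each entry into $2^d$ equal packets, labeled by $z\in\{0,1\}^d$. Consider one register for each triple $(y,x,z)$, initially holding packet $z$ of $u_{y,x}$. We call $x$ the column of the register and denote this initial state by $u$.

For $i\in[d]$, let $\tau_i$ exchange the $i$th digits of $y$ and $x$ and flip $z_i$. It arranges the registers in pairs, each with a lower member, where $z_i=0$, and an upper member, where $z_i=1$. Let $E_i$ be the linear map that adds the upper member to the lower member in every pair. Let $F_i$ add the lower member to the upper one. Then $E_iF_iE_i$ exchanges the two members of every pair.

The set of registers is the product of the sets $\Omega_i\times\Omega_i\times\{0,1\}$, and $E_i$ and $F_i$ act only on the $i$th factor of the corresponding tensor product. Maps with different subscripts therefore commute. Let $R_1,\ldots,R_{3d}$ be the sequence
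\[
E_1,\ldots,E_d,\quad F_1,\ldots,F_d,\quad E_1,\ldots,E_d,
\]
which consists of three \emph{passes}. Its product is $\prod_i(E_iF_iE_i)$. In the state $R_{3d}\cdots R_1u$, register $(y,x,z)$ thus holds the packet of $u_{x,y}$ whose label is the complement of $z$. In other words, the registers in column $x$ hold row $x$ of the array.

Call a register \emph{central} if the Hamming weight of its label differs from $d/2$ by at most $\kappa$. Let $\Pi$ set all noncentral registers to zero. Define
\[
\zeta_0=\Pi u,\quad\xi_0=(I-\Pi)u,\qquad
\zeta_j=\Pi R_j\zeta_{j-1},\quad\xi_j=(I-\Pi)R_j\zeta_{j-1}\quad(j\in[3d]).
\]
Since $u=\zeta_0+\xi_0$ and $R_j\zeta_{j-1}=\zeta_j+\xi_j$, we have
\begin{equation}\label{eq:telescope}
R_{3d}\cdots R_1u=\zeta_{3d}+\sum_{j=0}^{3d}R_{3d}\cdots R_{j+1}\,\xi_j.
\end{equation}

We claim that $k(x)$ can compute column $x$ of every $\zeta_j$ on its own. An entry of $\zeta_j$ is a sum of initial packets, each of which has reached it along a path of central registers. A move along such a path changes at most one digit of the column. It lowers the weight of the label by one in the first and third passes, and raises it by one in the second. A path therefore makes at most $2\kappa$ moves per pass. It starts in a column that differs from $x$ in at most $6\kappa$ digits. That column is either zero or belongs to a file in $\cS_x$, which proves the claim.

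The central entries of each $\xi_j$ are zero. A noncentral entry of $\xi_0$ is an initial packet. For $j\ge1$, a noncentral entry of $\xi_j$ is either zero or a copy of one entry of $\zeta_{j-1}$, because $\zeta_{j-1}$ vanishes on noncentral registers. Every noncentral entry of every $\xi_j$ can thus be computed by some node. We broadcast all of them. By \eqref{eq:telescope}, node $k(x)$ then obtains column $x$ of $R_{3d}\cdots R_1u$, as required.

By Hoeffding's inequality, the fraction of noncentral labels is at most $2e^{-2\kappa^2/d}\le2/d^2$. The number of bits sent is at most $(3d+1)|\Omega|^2B\cdot2/d^2\le32N^2B/d$.
\end{proof}

\subsection*{Proof of Part (i)}
By \eqref{eq:relay}, the relay placement uses at most $r$ nodes per file and at most $M/3+M/6=M/2$ files per node. Complete it by Lemma \ref{lem:complete} with $\delta=1/2$, and set $\cA_n=\cD_n$.

Take $T=2^d=N^{o(1)}$ and apply Lemma \ref{lem:transpose} to the array $(v_{q,n})$. Node $k(n)$ now knows row $n$. It also knows column $n$, since $n\in\cS_n$. It broadcasts $v_{q,n}+v_{n,q}$ for all $q<n$. A node assigned to function $n$ stores file $n$, so it knows every $v_{q,n}$ and recovers every $v_{n,q}$. The load is
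\[
L\le\frac{N-1}{2N}+\frac{32}{d}\le\frac12+O\left(\frac{\ln\ln N}{\ln N}\right).
\]

\subsection*{Proof of Part (ii)}
If the statement fails for some $\varepsilon$, then it fails along a sequence with $K\to\infty$ and $r/K\to\mu\in[0,1]$. We rule out three cases.

\textbf{Case 1:} $\mu=0$. Part (i) with $N=K$ gives $L\le1/2+o(1)$, while $\LLi\to1/2$ by \eqref{eq:lisparse}.

\textbf{Case 2:} $\mu=1$. For $2K/3\le r<K$, the main theorem of \cite{source} gives an aligned linear scheme with $N=Q=K$ and $L=1-r/K$. By \eqref{eq:libounds}, it has $L/\LLi\le(K-1)/r\to1$.

\textbf{Case 3:} $0<\mu<1$. Fix $\delta\in(0,1)$. By \eqref{eq:lidense}, we can fix a large $K_0$ such that $r_0=\lfloor\mu K_0\rfloor+1<K_0$ satisfies
\[
\mu<\frac{r_0}{K_0}<\frac{\mu}{1-\delta}\qquad\mbox{and}\qquad\LLi(K_0,r_0,r_0)\le\frac{1-\mu}{2-\mu}+\delta.
\]
Put $N_0=\binom{K_0}{r_0}$. In this case, implied constants may depend on $K_0$.

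Divide the nodes into $K_0$ groups of size $K/K_0+O(1)$. For every $r_0$-set $P$ of groups, form a class of $h=\lfloor(K-\sqrt K)/N_0\rfloor$ files. The other $N_1=K-N_0h=\sqrt K+O(1)$ files are \emph{spare}. The groups in $P$ contain $r_0K/K_0+O(1)\ge r$ nodes. Arrange these nodes in a cycle, and store the successive files of the class on successive runs of $r$ nodes. For large $K$, each of these nodes receives
\[
\frac{hrK_0}{r_0K}+O(1)\ge(1-\delta)h
\]
files of the class. A group belongs to $N_0r_0/K_0$ sets $P$, so each node has received $N_0hr/K+O(1)$ files in all. Node $k$ therefore has $c_k=N_1r/K+O(1)$ of its $r$ places left. For large $K$, we have $0\le c_k\le N_1$, and $\sum_kc_k=N_1r$. Arrange the spare files in a cycle, and give the nodes successive runs of lengths $c_1,\ldots,c_K$. Each spare file is then stored at exactly $r$ nodes. Setting $\cA_n=\cD_n$ gives an aligned design.

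The {\tt Shuffle} phase has three steps.
\begin{enumerate}
\item Send uncoded every $v_{q,n}$ with $q$ or $n$ spare. The load is $o(1)$.
\item For each $P$ and each function $q$, choose one node in the groups of $P$. Send uncoded the at most $\delta h$ IVs of $q$ and class $P$ that this node lacks. The node then sends $\lfloor\delta h\rfloor$ parities of all $h$ of these IVs. The load is at most $2\delta$. Now every node knows all IVs of the file classes that contain its group.
\item Regard each group as one node and each $h\times h$ block of IVs as one IV. What the groups know and need is as in Lemma \ref{lem:li} with parameters $(K_0,r_0,r_0)$. Run that scheme, with one member sending for each group.
\end{enumerate}
For a suitable $T$, the total load is at most $(1-\mu)/(2-\mu)+3\delta+o(1)$. By \eqref{eq:lidense}, this is less than $(1+\varepsilon)\LLi$ when $\delta$ is small and $K$ is large. \qed

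\section*{Appendix B}
\centerline{Proof of Theorem \ref{thm:ratio}}

The hypotheses imply that $N,r,s\to\infty$. Fix $\delta\in(0,1/4)$. We construct schemes with
\begin{equation}\label{eq:target}
L\le\frac{b}{a+b}+6\delta+o(1).
\end{equation}
The theorem then follows from \eqref{eq:lisparse} by letting $\delta$ tend to zero slowly enough. The inequalities below hold for large $K$.

Let $G=\lfloor K/\lceil s/b\rceil\rfloor$ and divide the nodes into $G$ groups whose sizes differ by at most one. Then $G\to\infty$, every group has at least $s/b$ nodes, and the group sizes are asymptotic to $K/G\sim s/b\sim r/a$. In particular, $\binom Ga=o(N)$ and $\binom Gb=o(Q)$.

\textbf{Function assignment.} For every $b$-set $P'$ of groups, form a class of $h'=\lfloor(1-2\delta)Q/\binom Gb\rfloor$ functions. Assign them to some $s$ nodes in the groups of $P'$. A node receives at most
\[
\binom{G-1}{b-1}h'\le(1-2\delta)\frac{bQ}{G}\le(1-\delta)\frac{sQ}{K}
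\]
functions. Complete the assignment by Lemma \ref{lem:complete}. A function that belongs to a class already has $s$ nodes and gains no others.

\textbf{File placement.} For every $a$-set $P$ of groups, form a class of $h=\lfloor(1-3\delta)N/\binom Ga\rfloor$ files. Note that $h\to\infty$. Let $n_P\sim r$ be the number of nodes in the groups of $P$, and put $r_P=\min\{n_P,r-\lceil\Phi(N)\rceil\}\sim r$. Arrange these nodes in a cycle, and store the successive files of the class on successive runs of $r_P$ nodes. Each of the nodes receives at least $\lfloor hr_P/n_P\rfloor\ge(1-\delta)h$ files of the class. In total, a node receives at most
\[
\binom{G-1}{a-1}h\le(1-3\delta)\frac{aN}{G}\le(1-2\delta)M
\]
files. Add the relay placement. By \eqref{eq:relay}, each file is now at no more than $r$ nodes, and each node has no more than $(1-\delta)M$ files. Complete the placement by Lemma \ref{lem:complete}.

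\textbf{A centralized shuffle.} Suppose first that one sender knows all IVs. It broadcasts the following.
\begin{enumerate}
\item For each function and each file class, it sends $\lfloor\delta h\rfloor$ parities of the corresponding $h$ IVs. The load is at most $\delta$. Every node now knows all IVs of the file classes that contain its group.
\item It sends uncoded each IV whose file or function is in no class, and each IV whose classes $P$ and $P'$ intersect. The load is at most $5\delta+ab/G+o(1)=5\delta+o(1)$.
\item For every $(a+b)$-set $W$ of groups, consider the $hh'\binom{a+b}{a}$ IVs whose classes satisfy $P\cup P'=W$. A node whose group is in $W$ knows those for which its group is in $P$. It lacks at most $hh'\binom{a+b-1}{a}$ of them, and the sender broadcasts this many parities. The load is at most $\binom{a+b-1}{a}/\binom{a+b}{a}=b/(a+b)$.
\end{enumerate}
An IV that is not sent in the second step is needed only by nodes in the groups of $P'\subseteq W$. They recover it in the third step.

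\textbf{Removing the central sender.} Cut every IV into $N$ slices of $T/N$ bits, where $T/N$ is a multiple of $2^d$ with $2^{T/N}\ge QN$. Let $u_{y,n}$ be the concatenation of the $y$th slices of $v_{1,n},\ldots,v_{Q,n}$. Column $n$ of this $N\times N$ array is known wherever file $n$ is stored, and row $y$ consists of the $y$th slices of all IVs. Apply Lemma \ref{lem:transpose} with $B=QT/N$. This costs a load of at most $32/d=o(1)$. Node $k(y)$ then carries out the centralized shuffle on slice $y$. All operations are $\F_2$-linear, and \eqref{eq:target} follows. \qed

\section*{Appendix C}
\centerline{Proof of Theorem \ref{thm:converse}}

Consider a balanced scheme. Put $m=r+s$ and $p=r/m$. Choose $q\in[Q]$ and $n\in[N]$ independently and uniformly. Let $\rho$ and $\alpha$ be the uniform distributions on $\cD_n$ and $\cA_q$, respectively, viewed as random vectors indexed by $[K]$. Put
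\[
\nu=p\rho+(1-p)\alpha,\qquad\cU=\cU_{q,n}=\cA_q\cup\cD_n.
\]
By balance, $\E\rho$ and $\E\alpha$ are uniform on $[K]$, and $\E|\cA_q\cap\cD_n|=rs/K$. Define
\begin{equation}\label{eq:eps}
\omega=\E\left[1-\frac{|\cU|}{m}\right]=(1-p)\frac rK,\qquad\epsilon=L-(1-p)+2\omega.
\end{equation}
We first show that a nearly optimal load forces an approximate identity between the two designs. We then show that small designs cannot satisfy it.

\begin{lem}\label{lem:exchange}
For each $j\ge0$, there is a constant $C_j$, depending only on $j$, such that every balanced scheme satisfies
\[
p(1-p)\,\big\|\E\big[(\rho-\alpha)\otimes\nu^{\otimes j}\big]\big\|\le C_j\,\epsilon.
\]
\end{lem}
\begin{proof}
Let the IVs be independent and uniform, let $X=(X_1,\ldots,X_K)$, and measure entropy in units of $QNT$ bits. We use Shearer's inequality \cite{shearer}: if subsets $\cR_i$ of a family $\cR$ of random variables cover each member exactly $g$ times, then $gH(\cR\mid Z)\le\sum_iH(\cR_i\mid Z)$ for any $Z$.

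For $x=(x_1,\ldots,x_j)\in[K]^j$, define the sets of IVs
\[
V(x)=\{v_{q,n}: x_1,\ldots,x_j\in\cU_{q,n}\},\qquad Y(x)=\{v_{q,n}\in V(x): x_1\in\cD_n\}.
\]
For $j=0$, $V(x)$ is the set $V$ of all IVs. Node $k$ holds $Y(k)$, so $V(k)$ is a function of $X$ and $Y(k)$. For $S\subseteq[K]$, put $V_S=\bigcup_{k\in S}V(k)$. For $\theta\ge0$, let $S_\theta$ contain each node independently with probability $1-e^{-\theta/m}$. For a set $\cR$ of IVs, write $H_\theta(\cR)$ and $I_\theta(\cR)$ for the averages of $H(\cR\mid X,V_S)$ and $I(\cR;X\mid V_S)$ over $S=S_\theta$. Their sum is the average of $H(\cR\mid V_S)$, so
\begin{equation}\label{eq:HI}
H_\theta(\cR)+I_\theta(\cR)=\E\big[\mathbf 1\{v_{q,n}\in\cR\}\,e^{-\theta|\cU|/m}\big].
\end{equation}
We study the smooth functions
\[
f_j(\theta)=m^{-j}\sum_{x\in[K]^j}H_\theta(V(x)),\qquad\gamma(\theta)=m^{-1}\sum_{k\in[K]}I_\theta(Y(k))\ge0.
\]

\textbf{Step 1: Relations between the $f_j$.} For any set function $\Psi$,
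\[
\frac{\mathrm d}{\mathrm d\theta}\E\Psi(S_\theta)=\frac1m\sum_k\E\big[\Psi(S_\theta\cup\{k\})-\Psi(S_\theta)\big].
\]
Take $\Psi(S)=H(V(x)\mid X,V_S)$. Since $V(x,k)=V(x)\cap V(k)$,
\[
\Psi(S)-\Psi(S\cup\{k\})=I(V(x);V(k)\mid X,V_S)\ge H(V(x,k)\mid X,V_S),
\]
with equality if $j=0$. Hence,
\begin{equation}\label{eq:derivative}
-f_0'=f_1,\qquad-f_j'\ge f_{j+1}.
\end{equation}
Next, the sets $V(x,k)$ with $k\in[K]$ cover each $v_{q,n}\in V(x)$ exactly $|\cU_{q,n}|$ times. Add $m-|\cU_{q,n}|$ copies of the singleton $\{v_{q,n}\}$ and apply Shearer's inequality. This gives
\[
mH_\theta(V(x))\le\sum_kH_\theta(V(x,k))+\E\big[(m-|\cU|)\mathbf 1\{v_{q,n}\in V(x)\}\big].
\]
Each IV lies in at most $m^j$ sets $V(x)$. Summing over $x$ yields
\begin{equation}\label{eq:shearer}
f_j\le f_{j+1}+\omega.
\end{equation}

\textbf{Step 2: Each $f_j$ with $j\ge1$ is close to $pe^{-\theta}$.} Since $H_\theta(V(k))=H_\theta(Y(k))$, equation \eqref{eq:HI} gives
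\[
f_1+\gamma=p\,\E e^{-\theta|\cU|/m}\ge pe^{-\theta}.
\]
The integral of $f_1+\gamma$ over $[0,\infty)$ is $\E[r/|\cU|]$. This is at most $p+\omega$, because $r/|\cU|-p=(r/|\cU|)(1-|\cU|/m)$ and $r\le|\cU|$. By \eqref{eq:derivative} and $f_0(\infty)=0$, the integral of $f_1$ is $H(V\mid X)\ge1-L$. Therefore,
\begin{equation}\label{eq:gamma}
0\le\int_0^\infty\gamma\le L-(1-p)+\omega=\epsilon-\omega.
\end{equation}
It follows that $\omega\le\epsilon$ and $\int_0^\infty|f_1-pe^{-\theta}|\le\epsilon$. We claim that, for every $j\ge1$ and every compact interval $\Theta\subset(0,\infty)$,
\begin{equation}\label{eq:close}
\int_\Theta|f_j-pe^{-\theta}|=O(\epsilon),
\end{equation}
where the constant depends only on $j$ and $\Theta$. Assume this for $j$ and all such intervals. Choose a smooth $\psi\ge0$ with compact support in $(0,\infty)$ and $\psi\ge1$ on $\Theta$. By \eqref{eq:shearer}, $f_{j+1}-f_j+\omega$ is nonnegative. Using \eqref{eq:derivative}, integration by parts, and $\int(\psi'-\psi)e^{-\theta}=0$, we obtain
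\[
\int_\Theta(f_{j+1}-f_j+\omega)\le\int\psi\,(-f_j'-f_j+\omega)
=\int(\psi'-\psi)(f_j-pe^{-\theta})+\omega\int\psi=O(\epsilon).
\]
Thus, $\int_\Theta|f_{j+1}-f_j|=O(\epsilon)$, which proves \eqref{eq:close} for $j+1$.

\textbf{Step 3: An approximate symmetry.} Fix $j\ge2$. For $x\in[K]^j$, put $\lambda(x)=m^{-j}\Pr[v_{q,n}\in Y(x)]$. Let $x^*$ be $x$ with its first and last entries exchanged, and put $\lambda^*(x)=\lambda(x^*)$. Both $Y(x)$ and $Y(x^*)$ are subsets of $V(x)$. By \eqref{eq:HI},
\begin{equation}\label{eq:max}
H_\theta(V(x))\ge e^{-\theta}m^j\max\{\lambda(x),\lambda^*(x)\}-I_\theta(Y(x))-I_\theta(Y(x^*)).
\end{equation}
For a fixed $k$, the sets $Y(x)$ with $x_1=k$ cover each member of $Y(k)$ at most $m^{j-1}$ times. Add singletons to make the cover exact. For this cover, Shearer's inequality holds for $H(\cdot\mid X,V_S)$, and it is an equality for $H(\cdot\mid V_S)$ because the IVs are independent. Subtract the two and discard the nonnegative terms of the singletons. We get $\sum_{x:x_1=k}I_\theta(Y(x))\le m^{j-1}I_\theta(Y(k))$, and so
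\[
\sum_xI_\theta(Y(x))\le m^j\gamma.
\]
Moreover, by Bernoulli's inequality,
\begin{equation}\label{eq:mass}
\sum_x\lambda(x)=p\,\E\big[(|\cU|/m)^{j-1}\big]\ge p-j\omega.
\end{equation}
Since $\sum_x\max\{\lambda,\lambda^*\}=\sum_x\lambda+\frac12\|\lambda-\lambda^*\|$, summing \eqref{eq:max} over $x$ gives
\[
\tfrac12e^{-\theta}\|\lambda-\lambda^*\|\le f_j-pe^{-\theta}+j\omega+2\gamma.
\]
Integrating over $[1,2]$ and using \eqref{eq:gamma} and \eqref{eq:close}, we find that $\|\lambda-\lambda^*\|=O(\epsilon)$.

\textbf{Step 4: Conclusion.} Put $\Gamma=\E[p\rho\otimes\nu^{\otimes(j-1)}]$. Since $p\rho=\mathbf 1_{\cD_n}/m$ and $\nu\ge\mathbf 1_{\cU}/m$, we have $\Gamma\ge\lambda$ entrywise. The total mass of $\Gamma$ is $p$, so $\|\Gamma-\lambda\|\le j\omega$ by \eqref{eq:mass}. Hence, $\|\Gamma-\Gamma^*\|=O(\epsilon)$. Summing $\Gamma-\Gamma^*$ over its last coordinate does not increase the norm, and the result is
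\[
p\,\E\big[(\rho-\nu)\otimes\nu^{\otimes(j-2)}\big]=p(1-p)\,\E\big[(\rho-\alpha)\otimes\nu^{\otimes(j-2)}\big].
\]
As $j\ge2$ was arbitrary, the lemma follows.
\end{proof}

Now take a sequence of schemes as in the theorem, or any subsequence of it. Then $p\to p_0\in(0,1]$, where $p_0/(1-p_0)=t$. By \eqref{eq:lisparse} and \eqref{eq:eps}, asymptotic optimality gives $\epsilon/(1-p)\to0$. Lemma \ref{lem:exchange} implies that
\begin{equation}\label{eq:identity}
\big\|\E[\rho\otimes\nu^{\otimes j}]-\E[\alpha\otimes\nu^{\otimes j}]\big\|\to0\qquad\mbox{for every }j\ge0.
\end{equation}

We extract from each side the mass that has bounded density. Fix a nonprincipal ultrafilter on the indices of the sequence, and write $\operatorname{Lim}$ for the limit along it. For a sequence $P$ of nonnegative measures on $[K]^i$ of bounded mass, define
\[
\ac(P)=\sup_{C>0}\ \operatorname{Lim}\ K^{-i}\sum_{x\in[K]^i}\min\{K^iP(x),C\}.
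\]
This quantity has four properties.
\begin{enumerate}[(a)]
\item It is unchanged by permuting the coordinates, or by changing $P$ by $o(1)$ in norm.
\item It is zero if $P$ is supported on $o(K^i)$ points.
\item It is additive, and it is homogeneous under multiplication by nonnegative constants.
\item For probability measures, $\ac(P\otimes P')=\ac(P)\ac(P')$.
\end{enumerate}
Properties (a) and (b), and homogeneity, are immediate. Additivity follows from
\[
\min\{y+y',C\}\le\min\{y,C\}+\min\{y',C\}\le\min\{y+y',2C\}.
\]
For (d), let $y$ and $y'$ be the densities of $P$ and $P'$ with respect to the uniform measures, evaluated at independent uniform points. One direction follows from $\min\{y,C\}\min\{y',C\}\le\min\{yy',C^2\}$. For the other, use
\[
\min\{yy',C\}\le\min\{y,C'\}\min\{y',C'\}+C\,\mathbf 1\{\max\{y,y'\}>C'\}.
\]
By Markov's inequality, the last term has mean at most $2C/C'$. Let $C'\to\infty$ and then $C\to\infty$.

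Put $c_i=\ac(\E[\rho^{\otimes i}])$ and $c'_i=\ac(\E[\alpha^{\otimes i}])$. These numbers lie in $[0,1]$. We have $c_0=c_0'=1$ and, by balance, $c_1=c_1'=1$. Hence,
\[
F(z)=\sum_{i\ge0}c_i\frac{z^i}{i!}\qquad\mbox{and}\qquad G(z)=\sum_{i\ge0}c_i'\frac{z^i}{i!}
\]
are nonconstant entire functions. Expand $\nu^{\otimes j}$ in \eqref{eq:identity}. Since $\rho$ and $\alpha$ are independent, properties (a), (c), and (d) give
\[
\sum_{i=0}^j\binom ji p_0^i(1-p_0)^{j-i}\big(c_{i+1}c'_{j-i}-c_ic'_{j-i+1}\big)=0\qquad(j\ge0).
\]
Multiplying by $z^j/j!$ and summing over $j$, we arrive at
\begin{equation}\label{eq:ode}
F'(p_0z)\,G((1-p_0)z)=F(p_0z)\,G'((1-p_0)z).
\end{equation}

If $t=\infty$, then $p_0=1$ and \eqref{eq:ode} reads $F'=F$. Thus, $F(z)=e^z$ has no zero. If $t<\infty$, take any $z_0\in\mathbb C$, and let $i$ and $i'$ be the orders of vanishing of $F$ at $p_0z_0$ and of $G$ at $(1-p_0)z_0$. Divide \eqref{eq:ode} by $F(p_0z)G((1-p_0)z)$ and compare residues at $z_0$. We get $i/p_0=i'/(1-p_0)$, that is, $i=ti'$. Consequently, neither $F$ nor $G$ has a zero if $t$ is irrational. If $t=a/b$ in lowest terms, then every zero of $F$ has order at least $a$, and every zero of $G$ has order at least $b$.

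Suppose, finally, that $N(r/K)^j\to0$ along some subsequence, for a fixed $j\ge1$. Carry out the argument above on that subsequence. The measure $\E[\rho^{\otimes i}]$ is supported on at most $Nr^i$ points, so (b) gives $c_i=0$ for all $i\ge j$. Hence, $F$ is a nonconstant polynomial of degree less than $j$, and it has a zero of order less than $j$. This forces $t=a/b$ with $a<j$. Therefore, $\liminf N(r/K)^j>0$ for $j=a$ if $t=a/b$, and for every $j$ if $t$ is irrational or infinite. When $t<\infty$, we have $s=\Theta(r)$, and the same reasoning with $G$ in place of $F$ gives the bounds on $Q$. \qed

\end{document}
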